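# Fairness of Exposure in Adversarial Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Merit-based fairness of exposure asks a bandit algorithm to show each item in proportion to a merit function $f$ of its mean reward. Existing guarantees assume a stationary environment, although the appeal of songs and news articles changes over time. We ask which merit functions can still be honored when the means change arbitrarily and each of $K$ items is owed the exposure that its average reward earns in hindsight. We prove that sub-linear fairness regret over $T$ rounds is possible if and only if $\ln f$ is $\frac{K}{K-1}$-Lipschitz. Up to and including this threshold, the minimax regret is $\Theta(\sqrt{KT})$. Beyond it the regret is linear, and we determine the exact rate of the largest over-exposure. If the reward regret must also be sub-linear, the only merit functions that remain are $f(\mu)\propto e^{c\mu}$ with $c$ at most an explicit constant $c_K$. For these, one algorithm has fairness and reward regret $\widetilde O(\sqrt{KT})$ on every sequence and keeps the known per-round guarantee on stochastic instances.

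## 1 Introduction

A bandit algorithm that recommends items also divides the users' attention among the people who made them. The FairX problem of Wang et al. (2021) makes this division explicit. The designer picks a merit function, and each arm is to be selected with probability proportional to the merit of its mean reward. For stochastic rewards, every Lipschitz merit function that is bounded away from zero admits fairness regret and reward regret of order $\widetilde O(\sqrt{KT})$. The choice of merit function affects only the constants.

Mean rewards rarely stay fixed, however. Wang et al. observe this in their news data, and use it to explain the behavior of their fairness regret there. For conventional bandits, the remedy is to compete with the best arm in hindsight, which is always possible (Auer et al., 2002). We study the corresponding goal for FairX, where each arm should end up with the exposure assigned to it by the fair policy in hindsight.

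The difficulty is that exposure cannot be taken back. Consider two albums and the merit function $e^{10\mu}$. Both have mean reward $1/2$ during the first 70% of the rounds, so one of them collects at least 35% of all exposure. Suppose its mean then drops to 0 while the other's rises to 1. The averages become $0.35$ and $0.65$, and the first album's fair share is below 5%. Even an algorithm that observes every mean cannot avoid this. The argument does not apply to flatter merit functions, which raises the question of which ones are feasible.

We answer this question for three goals.

- **Fairness at a known horizon** is achievable exactly when $\ln f$ is $\frac K{K-1}$-Lipschitz.
- **Fairness at all times** is achievable, for smooth $f$, exactly when no arm's cumulative entitlement can decrease.
- **Fairness together with low reward regret** is achievable exactly when $f(\mu)\propto e^{c\mu}$ with $c\le c_K$. Here $c_2=2$, $c_3=2-\ln2$, and $c_K$ decreases to $1/2$. Every other merit function fails, however flat it is.

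In each feasible case we give an efficient algorithm whose fairness regret is $O(\sqrt{KT})$, which is optimal even for stochastic instances. The bounds include the thresholds themselves, where an arm may be owed almost no further exposure and must nevertheless be monitored.

## 2 Related Work

Merit-based exposure originates in ranking (Singh & Joachims, 2018). Biega et al. (2018) proposed comparing cumulative attention with cumulative relevance, and we borrow this amortized view. Morik et al. (2020) enforce it with a controller that promotes under-exposed items. Their requests are i.i.d., and their convergence theorem concerns fixed target merits. In our problem the target moves, and the main question is whether it can be followed at all.

The closest work is that of Wang et al. (2021), whose fair policy and reward regret we use. Their model has been extended to groups (Pokhriyal et al., 2024), delayed semi-bandit feedback (Chen et al., 2024) and restless arms (Sood et al., 2024), each time with a fixed underlying stochastic model. Other work guarantees prescribed quotas (Li et al., 2019; Patil et al., 2020), or preserves the ordering of arms under a corruption budget (Zhang & Wang, 2026). We know of no earlier guarantee or feasibility criterion for merit-proportional exposure under arbitrary changes of the means.

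Our problem is an instance of approachability (Blackwell, 1956) with a non-convex target, and of weak approachability (Vieille, 1992) when the horizon is known. Mannor et al. (2009, 2014) use adversaries that switch between phases to show that targets defined in hindsight can be unattainable, and then relax the targets. Our linear lower bounds use the same kind of adversary. We keep the target, determine explicitly when it is attainable, and obtain the optimal rate under bandit feedback.

Our algorithms draw on several known ideas. Steering a vector of debts with a quadratic potential is standard in approachability and queueing (Neely, 2010; Bernstein & Shimkin, 2015). We sample by inverse gap weighting (Abe & Long, 1999; Foster & Rakhlin, 2020), applied here to debts, and use importance-weighted estimates (Auer et al., 2002). Switching once from a stochastic to an adversarial algorithm follows Bubeck & Slivkins (2012).

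## 3 Adversarial Multi-Armed Bandits in the FairX Setting

We first define the setting and state the lower bounds. We then give a general method for paying out exposure under bandit feedback, and use it to reach the threshold.

### 3.1 FairX Setting for Adversarial MAB

There are $K\ge2$ arms and $T\ge K$ rounds. An instance fixes in advance, for every round $t$ and arm $a$, a reward distribution on $[0,H]$ with mean $\mu_{t,a}\in[0,1]$. The bound $H\ge1$ is known. In round $t$ the learner chooses a policy $\pi_t$, samples $a_t\sim\pi_t$, and observes only the reward $r_t$ of that arm. An instance is *stochastic* if its distributions do not depend on $t$.

The merit function $f:[0,1]\to(0,\infty)$ is continuous, nondecreasing and not constant. (For constant $f$, the uniform policy has no regret.) We write
$$
g=\ln f,\qquad \Pi_a(x)=\frac{f(x_a)}{\sum_b f(x_b)},\qquad \bar\mu_t=\frac1t\sum_{s\le t}\mu_s,\qquad N_t=\sum_{s\le t}\pi_s .
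$$
The fair policy in hindsight is $\pi^\star=\Pi(\bar\mu_T)$. The *amortized fairness regret* and the *reward regret* are
$$
\mathrm{AR}_t=\|N_t-t\,\Pi(\bar\mu_t)\|_1,\qquad \mathrm{RR}_t=t\,\Pi(\bar\mu_t)\cdot\bar\mu_t-\sum_{s\le t}\pi_s\cdot\mu_s .
$$
On stochastic instances, $\pi^\star$ and $\mathrm{RR}_T$ are those of Wang et al., and $\mathrm{AR}_T$ is at most their per-round fairness regret $\mathrm{FR}_T=\sum_t\|\pi_t-\pi^\star\|_1$. Amortizing is necessary in general. Two instances can agree on half of the rounds and have different fair policies, so $\mathrm{FR}_T$ is linear on one of them.

The following condition determines whether fairness is achievable.

**Condition 3.1.1 (Bounded Steepness).** The function $g$ is $c_\star$-Lipschitz, where $c_\star=K/(K-1)$.

If $f$ is $L$-Lipschitz with minimum merit $\gamma$, the condition holds whenever $L/\gamma\le c_\star$. To measure its failure, define for $\alpha\in(0,1)$
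$$
\rho(\alpha)=\max_{0\le x\le y\le1}\Big[1-(y-x)-\frac{f(x)}{\alpha f(x)+(1-\alpha)f(y)}\Big]\ \ge0 .
$$

**Theorem 3.1.2 (Fairness Regret is Linear without Bounded Steepness).** *Let $1\le k<K$ and $\alpha=k/K$. For every algorithm there are an instance and a set $S$ of $k$ arms with*
$$
\tfrac12\,\mathbb E[\mathrm{AR}_T]\ \ge\ \mathbb E\sum_{a\in S}(N_{T,a}-T\pi^\star_a)\ \ge\ \alpha\rho(\alpha)T-1 .
$$
*If $g$ is not $\frac1{1-\alpha}$-Lipschitz, then $\rho(\alpha)>0$. In particular, $\rho(1/K)>0$ whenever Condition 3.1.1 fails.*

**Theorem 3.1.3 (Lower Bound for Every Merit Function).** *For every algorithm there is a stochastic Bernoulli instance with $\mathbb E[\mathrm{AR}_T]=\Omega(\sqrt{KT})$, where the constant depends only on $f$.*

Appendix A contains all proofs.

### 3.2 FairX-Debt Algorithm

We separate the decision of what each arm is owed from the task of paying it. A *schedule* with constants $\theta,\Lambda>0$ is an affine map $J(m)=J(0)+Am$ on $\mathbb R^K$ such that

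- **(S1)** $\sum_aJ_a(m)=1$ for all $m\in\mathbb R^K$;
- **(S2)** $J_a(m)\ge\theta m_a/K$ for all $a$ and all $m\in[0,1]^K$;
- **(S3)** $\|Ae_a\|_1\le\Lambda/K$ for every basis vector $e_a$.

The vector $J(m)$ is the exposure owed for a round with mean rewards $m$. The learner does not know $m$, so it records the estimated unpaid exposure in a vector $Q_t$.

> **Algorithm 1: FairX-Debt.** Input $\kappa>0$. Set $Q_0=0$. In round $t$:
>
> 1. Compute a schedule $J_t$ from the history.
> 2. Set $\pi_t(a)=\dfrac{\kappa}{K(\lambda_t-Q_{t-1,a})}$, where $\lambda_t>\max_aQ_{t-1,a}$ makes the sum equal to 1.
> 3. Sample $a_t\sim\pi_t$, observe $r_t$, and set $\hat r_t=r_te_{a_t}/\pi_t(a_t)$.
> 4. Set $Q_t=Q_{t-1}+J_t(\hat r_t)-\pi_t$.

**Theorem 3.2.1 (FairX-Debt Tracking Error).** *Suppose all $J_t$ are schedules with constants $\theta,\Lambda$, and set $\kappa=(2H\Lambda^2+1)/(2\theta)$. Let $W_s=K^{-2}\sum_a\mu_{s,a}/\pi_s(a)$. For every instance and every $t$,*
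$$
\mathbb E\|Q_t\|_2^2+\mathbb E\sum_{s\le t}W_s\le(2\kappa+4)t,
\qquad
\mathbb E\Big\|N_t-\sum_{s\le t}J_s(\mu_s)\Big\|_1=O(\sqrt{Kt}),
$$
*with a constant depending only on $\theta,\Lambda,H$.*

The quantity $W_s$ controls the variance of $\hat r_s$. It is large only when an arm with substantial mean reward is rarely played. Such an arm has been overpaid, and by (S2) it is currently earning new exposure. The resulting decrease in $\|Q_t\|_2^2$ offsets the variance. The algorithm therefore needs no forced exploration, whose usual analysis gives only order $T^{2/3}$.

### 3.3 FairX-Deadline Algorithm

It remains to find schedules that add up to $T\pi^\star$. Suppose first that $f(x)=e^{c_\star x}$. Let $z$ be the cumulative loss $\sum_s(\mathbf 1-\mu_s)$ divided by $T$, and let $h$ be the fraction of rounds that remain. With $\sigma$ denoting the softmax map, put
$$
q=\sigma(-c_\star z),\qquad\beta=e^{-c_\star h},\qquad G_a(z,h)=\frac{\beta q_a}{1-q_a+\beta q_a},\qquad\omega_a=\frac{\beta}{(1-q_a+\beta q_a)^2}.
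$$
Then $G_a$ is the final share of arm $a$ if from now on it earns 0 and all other arms earn 1. It is the share that the arm has already secured. When the current loss vector is $\ell$, it grows at rate
$$
D_a(z,h;\ell)=c_\star\,\omega_aq_a\sum_{b\ne a}q_b(1-\ell_a+\ell_b).
$$
We pay this growth and divide the rest of the round equally:
$$
F_a(z,h;\ell)=D_a+\frac1K\Big(1-\sum_bD_b\Big).
$$
The key fact is that $\sum_bD_b\le1$, so that $F$ is a probability vector (Lemma A.4.1).

For a general $f$, we discount each loss by a smoothed version of $g'/c_\star\in[0,1]$. Below, $g$ is extended to $\mathbb R$ by its endpoint values, $\mathrm{clip}$ is the projection onto $[0,1]^K$, and $\odot$ is the coordinatewise product.

> **Algorithm 2: FairX-Deadline.** Set $\delta=\sqrt{K/T}$, $\hat y_0=\mathbf 1$ and $\hat z_0=0$. Take $\kappa$ from Theorem 3.2.1 with $\theta=e^{-6}/2$ and $\Lambda=8e^4$. In round $t$:
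>
> 1. Set $d_{t,a}=\big(g(\hat y_{t-1,a}+\delta)-g(\hat y_{t-1,a})\big)/(c_\star\delta)$ and $h_t=1-(t-1)/T$.
> 2. Run one round of Algorithm 1 with $J_t(m)=F\big(\mathrm{clip}(\hat z_{t-1}),h_t;\,d_t\odot(\mathbf 1-m)\big)$.
> 3. Set $\hat y_t=\hat y_{t-1}-(\mathbf 1-\hat r_t)/T$ and $\hat z_t=\hat z_{t-1}+d_t\odot(\mathbf 1-\hat r_t)/T$.

**Theorem 3.3.1 (FairX-Deadline Fairness Regret).** *Under Condition 3.1.1, FairX-Deadline has $\mathbb E[\mathrm{AR}_T]=O(\sqrt{KT})$ on every instance, with a constant depending only on $H$.*

Together with Theorems 3.1.2 and 3.1.3, this gives a dichotomy. The minimax fairness regret is $\Theta(\sqrt{KT})$ if Condition 3.1.1 holds, and $\Theta(T)$ otherwise. No merit function has an intermediate rate, and differentiability is not needed.

### 3.4 Over-Exposure beyond the Threshold

For steeper merit functions, the case $k=1$ of Theorem 3.1.2 is exact to first order.

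**Theorem 3.4.1 (Minimax Over-Exposure).** *For fixed $f$, $K$ and $H$,*
$$
\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E\max_a\,(N_{T,a}-T\pi^\star_a)=\frac{\rho(1/K)}K\,T+o(T).
$$
*In particular, for $K=2$ the minimax value of $\mathbb E[\mathrm{AR}_T]$ is $\rho(1/2)\,T+o(T)$.*

## 4 Anytime Fairness and Reward in the Adversarial FairX Setting

FairX-Deadline may postpone exposure until an arm has secured it. This can make the allocation unfair at intermediate times, and it can show an item after users have lost interest. We now determine when these drawbacks can be avoided.

### 4.1 FairX Setting with Anytime and Reward Guarantees

Call $f$ *smooth* if it is twice continuously differentiable with $f'>0$ on $[0,1]$. Suppose the past average is $x$ and the current mean is $m$. Then the entitlement $t\,\Pi(\bar\mu_t)$ and the benchmark reward $t\,\Pi(\bar\mu_t)\cdot\bar\mu_t$ grow at the respective rates
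$$
J(x;m)=\Pi(x)+\nabla\Pi(x)(m-x),\qquad U(x;m)=J(x;m)\cdot x+\Pi(x)\cdot(m-x),
$$
where $\nabla\Pi$ is the Jacobian. Explicitly,
$$
J_a(x;m)=\Pi_a(x)\Big[1+g'(x_a)(m_a-x_a)-\sum_b\Pi_b(x)g'(x_b)(m_b-x_b)\Big].\tag{1}
$$

**Condition 4.1.1 (No Clawback).** $J(x;m)\ge0$ for all $x,m\in[0,1]^K$.

Expression (1) is smallest when $m_a=0$ and all other $m_b=1$. Hence the condition is equivalent to
$$
\sum_{b\ne a}\Pi_b(x)\big[x_ag'(x_a)+(1-x_b)g'(x_b)\big]\le1\qquad\text{for all }a\text{ and }x.\tag{2}
$$
For $f(x)\propto e^{cx}$, it holds exactly when $c\le c_K$ (Lemma A.7.1). Here $c_K$ is the unique solution of
$$
(K-1)\,\psi(c)=1,\qquad\psi(c)=\begin{cases}(2c-1)e^{-c},&0\le c\le1,\\ e^{c-2},&c\ge1.\end{cases}
$$

**Theorem 4.1.2 (Anytime Fairness Requires No Clawback).** *Let $f$ be smooth and violate Condition 4.1.1. There is $\varepsilon>0$ such that, for all large $T$, no algorithm has either of the following properties:*

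1. *$\mathbb E[\mathrm{AR}_t]\le\varepsilon T$ for all $t\le T$ on all instances;*
2. *$\mathbb E[\mathrm{AR}_T]\le\varepsilon T$ on all instances, and $\mathbb E[\mathrm{FR}_T]\le\varepsilon T$ on all stochastic instances.*

The next theorem assumes no smoothness and concerns only the final round.

**Theorem 4.1.3 (Fairness with Reward Requires Exponential Merit).** *Suppose $f$ is not of the form $f(0)e^{cx}$ with $0<c\le c_K$. There is $\varepsilon>0$ such that, for all large $T$, every algorithm has an instance with*
$$\max\{\mathbb E[\mathrm{AR}_T],\ \mathbb E[\mathrm{RR}_T]\}\ge\varepsilon T.$$

To see the reason, take two arms. If $g'$ is not constant, one arm can improve more than the other and still lose fair share. Fairness then moves exposure to the other arm just as that arm becomes relatively worse.

### 4.2 FairX-Anytime Algorithm

For smooth $f$ satisfying Condition 4.1.1, $J(x;\cdot)$ is itself a schedule. We evaluate it at the estimated average reward. When $f(x)\propto e^{cx}$, we also keep a debt $R_t$ to the users. For any other $f$ we set $R_t\equiv0$, and the term with $w_t$ below is omitted.

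> **Algorithm 3: FairX-Anytime.** Input $\kappa>0$. Set $Q_0=0$, $R_0=0$ and $\nu_1=0$. In round $t$:
>
> 1. Set $w_t=\max\{R_{t-1},0\}/K$.
> 2. Find the positive probability vector $\pi_t$ and the number $\lambda_t$ such that
> $$Q_{t-1,a}+w_t\Big(\nu_{t,a}-\frac{\pi_t(a)}{c\,\Pi_a(\nu_t)}\Big)+\frac{\kappa}{K\pi_t(a)}=\lambda_t\quad\text{for all }a.\tag{3}$$
> 3. Sample $a_t\sim\pi_t$, observe $r_t$, and set $\hat r_t=r_te_{a_t}/\pi_t(a_t)$.
> 4. Set $Q_t=Q_{t-1}+J(\nu_t;\hat r_t)-\pi_t$ and, for exponential $f$, $R_t=R_{t-1}+U(\nu_t;\hat r_t)-r_t$.
> 5. Set $\nu_{t+1}=\mathrm{clip}\big(\frac1t\sum_{s\le t}\hat r_s\big)$.

Equation (3) is the optimality condition of a strictly concave problem on the simplex with a logarithmic barrier, so its solution exists and is unique. Given $\lambda_t$, each $\pi_t(a)$ solves an equation of degree at most two, and $\lambda_t$ is found by bisection. In the next two theorems, $\kappa$ and the implicit constants depend only on $f$ and $H$.

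**Theorem 4.2.1 (FairX-Anytime Fairness Regret).** *Let $f$ be smooth and satisfy Condition 4.1.1. For a suitable $\kappa$, FairX-Anytime has $\mathbb E[\mathrm{AR}_t]=O(\sqrt{Kt})$ for every instance and every $t$.*

**Theorem 4.2.2 (FairX-Anytime Reward Regret).** *If $f(x)\propto e^{cx}$ with $0<c\le c_K$, the same algorithm also has $\mathbb E[\mathrm{RR}_t]\le O(\sqrt{Kt})$ for every instance and every $t$.*

### 4.3 FairX-Switch Algorithm

Theorem 4.2.1 controls cumulative exposure, but the individual policies may fluctuate. To recover per-round fairness on stochastic instances, we monitor
$$
V_t=\|Q_t\|_2^2+\max\{R_t,0\}^2/K .
$$
*FairX-Switch* is Algorithm 3 with one change. It plays $\pi_t=\Pi(\nu_t)$ as long as $V_s\le\Gamma s\ln T$ for all $s<t$, and uses (3) from then on.

**Theorem 4.3.1 (FairX-Switch Regret).** *Let $f$ be smooth and satisfy Condition 4.1.1. For suitable $\kappa$ and $\Gamma$, each of the following is at most $O(\sqrt{KT\ln T})$:*

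1. *$\max_{t\le T}\mathbb E[\mathrm{AR}_t]$, on every instance;*
2. *$\max_{t\le T}\mathbb E[\mathrm{RR}_t]$, on every instance, if $f$ is exponential;*
3. *$\mathrm{FR}_T$, on every stochastic instance, in expectation and with probability at least $1-1/T$.*

*The parameters and constants depend only on $f$ and $H$.*

Part 3 matches the dependence on $K$ and $T$ of the FairX-UCB bound of Wang et al. By Theorems 4.1.2 and 4.1.3, the smooth merit functions covered here are the only ones for which that guarantee can be combined with part 1, or with parts 1 and 2.

## 5 Examples

We evaluate the conditions for two families of merit functions. The numbers come from the formulas above, and we report no experiments.

### 5.1 How steep can an exponential merit function be?

For $f(\mu)=e^{c\mu}$, the family used in the experiments of Wang et al., the largest feasible values of $c$ are as follows.

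| Goal | $K=2$ | $K=3$ | $K=4$ | $K\to\infty$ |
|---|---|---|---|---|
| Fairness at the horizon | 2 | 1.5 | 1.333 | 1 |
| Anytime fairness, or fairness with reward | 2 | 1.307 | 0.917 | 0.5 |

These limits refer to the range of the means. If click rates are known to lie in $[0,\Delta]$, dividing the clicks by $\Delta$ gives our model with $H=1/\Delta$ and exponent $c\Delta$. Thus $c=10$ is feasible for all three goals and all $K$ when click rates never exceed 5%.

### 5.2 How much unfairness is unavoidable beyond the threshold?

For two arms and $c>2$, Theorem 3.4.1 gives a minimax fairness regret per round of
$$
\max_{h\in[0,1]}\big[\tanh(ch/2)-h\big]=\sqrt{1-2/c}-\tfrac2c\operatorname{artanh}\sqrt{1-2/c}.
$$
This is about $0.14$, $0.27$ and $0.61$ for $c=3$, $4$ and $10$.

### 5.3 How large must the minimum merit be?

Let $f(\mu)=\gamma+\mu$. Fairness at the horizon is achievable exactly when $\gamma\ge1-1/K$. In general, (2) holds for all $K$ exactly when $\max_xxg'(x)+\max_x(1-x)g'(x)\le1$. Here this reads $\frac1{1+\gamma}+\frac1\gamma\le1$, so anytime fairness is achievable for all $K$ exactly when $\gamma\ge(1+\sqrt5)/2$. No value of $\gamma$ allows both sub-linear fairness regret and sub-linear reward regret.

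## 6 Conclusions

When mean rewards can change arbitrarily, the merit function decides whether fairness of exposure is feasible. We characterized the feasible merit functions for three goals and gave algorithms with optimal fairness regret. The exponential family is the only one compatible with low reward regret. We have not determined the optimal order of the reward regret, or the exact linear coefficient of $\mathrm{AR}_T$ beyond the threshold when $K\ge3$.

## A Proofs of the Theorems

We write $\mathbb E_t$ for expectation given the history before round $t$. The estimates satisfy
$$
\mathbb E_t\hat r_t=\mu_t,\qquad\mathbb E_t\hat r_{t,a}^2\le H\mu_{t,a}/\pi_t(a).\tag{4}
$$
By induction on $t$, each policy of our algorithms is bounded below by a positive deterministic number, so all expectations are finite. The letter $C$ denotes constants with the dependence stated in the theorem being proved. They never depend on $K$, $t$ or $T$.

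### A.1 Proof of Theorem 3.1.2

Let $x\le y$ attain $\rho(\alpha)$. Put $h=y-x$, $n=T-\lceil hT\rceil$ and $u=\min\{1,xT/n\}$, with $u=0$ if $n=0$. Give every arm the reward $u$ in the first $n$ rounds. Let $S$ consist of the $k$ arms with the largest expected exposure in these rounds. Their total expected exposure is at least $\alpha n\ge\alpha(1-h)T-1$.

In the remaining rounds, give reward 0 to the arms in $S$ and 1 to the others. The final average is at most $x$ on $S$ and at least $y$ outside $S$. Therefore
$$
\sum_{a\in S}\pi_a^\star\le\frac{\alpha f(x)}{\alpha f(x)+(1-\alpha)f(y)},
$$
which gives the second inequality of the theorem. The first holds because the coordinates of $N_T-T\pi^\star$ sum to zero.

Now suppose $g$ is not $\frac1{1-\alpha}$-Lipschitz. Then it has average slope $c'>\frac1{1-\alpha}$ on some interval. Repeated bisection gives intervals of arbitrarily small length $h$ with average slope at least $c'$. For these,
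$$
\rho(\alpha)\ge1-h-\frac1{\alpha+(1-\alpha)e^{c'h}}=\big((1-\alpha)c'-1\big)h+O(h^2),
$$
which is positive for small $h$. ∎

### A.2 Proof of Theorem 3.1.3

We use Assouad's method. Choose $0<u<v<1$ with $f(u)<f(v)$, and put
$$
b=\min\{u(1-u),v(1-v)\},\qquad n=\lfloor K/2\rfloor,\qquad\delta=\min\{v-u,\sqrt{b/2}\}\sqrt{n/T}.
$$
At most $2/\delta$ subintervals of length $\delta$ cover $[u,v]$. So some $x\in[u,v-\delta]$ has $f(x+\delta)-f(x)\ge\delta(f(v)-f(u))/2$.

Form $n$ pairs of arms. A uniformly random $\xi\in\{\pm1\}^n$ selects one arm of each pair to have mean $x+\delta$. All other arms have mean $x$. Within each pair, the fair shares differ by at least
$$
\Delta=\frac{\delta\,(f(v)-f(u))}{2Kf(1)}.
$$
If the better arm of a pair does not receive more exposure than its partner, the pair contributes at least $T\Delta$ to $\mathrm{AR}_T$.

Let $P_\xi$ be the law of the history, and let $\xi^i$ be $\xi$ with coordinate $i$ flipped. By the chain rule, $\mathrm{KL}(P_\xi,P_{\xi^i})$ is at most $\delta^2/b$ times the expected number of pulls of pair $i$ under $P_\xi$. Its average over $i$ is thus at most $\delta^2T/(bn)\le1/2$. By the Pinsker and Jensen inequalities, the average total variation distance is at most $1/2$.

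The probability of misordering a pair, averaged over $i$ and $\xi$, is therefore at least $1/4$. Hence some $\xi$ has $\mathbb E[\mathrm{AR}_T]\ge nT\Delta/4=\Omega(\sqrt{KT})$. ∎

### A.3 Proof of Theorem 3.2.1

Let $A_t$ be the linear part of $J_t$. Since $\hat r_t$ has at most one nonzero coordinate, (4) and (S3) give
$$
\mathbb E_t\|A_t\hat r_t\|_2^2\le H\Lambda^2W_t,\qquad\mathbb E_t\|J_t(\hat r_t)-\pi_t\|_2^2\le4+2H\Lambda^2W_t.\tag{5}
$$
The second bound uses that $J_t(0)$ and $\pi_t$ are probability vectors. By (S2),
$$
-\frac\kappa K\sum_a\frac{J_{t,a}(\mu_t)-\pi_t(a)}{\pi_t(a)}\le\kappa-\kappa\theta W_t.\tag{6}
$$

**Lemma A.3.1.** *Suppose an algorithm uses positive policies, updates $Q_t$ as in Algorithm 1, and satisfies $\mathbb E\|Q_t\|_2^2+\mathbb E\sum_{s\le t}W_s\le Mt$. Then:*

- *(a) $\mathbb E\sum_{s\le t}\|\hat r_s\|_2^2\le HMK^2t$;*
- *(b) $\frac1K\mathbb E\|\sum_{s\le t}d_s\odot(\hat r_s-\mu_s)\|_1\le\sqrt{HMKt}$, for any $d_s\in[0,1]^K$ determined before round $s$;*
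- *(c) $\mathbb E\|N_t-\sum_{s\le t}J_s(\mu_s)\|_1\le(1+\Lambda\sqrt H)\sqrt{MKt}$.*

*Proof.* Part (a) follows from (4). Part (b) follows from (a), the orthogonality of martingale increments, and $\|\cdot\|_1\le\sqrt K\|\cdot\|_2$. For (c), write
$$
\sum_{s\le t}J_s(\mu_s)-N_t=Q_t-\sum_{s\le t}A_s(\hat r_s-\mu_s).
$$
The last sum is a martingale. By (5), its expected squared Euclidean norm is at most $H\Lambda^2Mt$. ∎

*Proof of the theorem.* In Algorithm 1, $Q_{t-1,a}=\lambda_t-\kappa/(K\pi_t(a))$. The coordinates of $J_t(\mu_t)-\pi_t$ sum to zero, so $Q_{t-1}\cdot(J_t(\mu_t)-\pi_t)$ equals the left side of (6). With (5), this gives
$$
\mathbb E_t\|Q_t\|_2^2-\|Q_{t-1}\|_2^2\le2\kappa-2\kappa\theta W_t+4+2H\Lambda^2W_t=2\kappa+4-W_t .
$$
Sum over the rounds and apply Lemma A.3.1(c). ∎

### A.4 Proof of Theorem 3.3.1

**Lemma A.4.1.** *For all $z,\ell\in[0,1]^K$ and $h\in[0,1]$, we have $\sum_aD_a(z,h;\ell)\le1$.*

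*Proof.* Group the terms by unordered pairs. The numbers $1-\ell_a+\ell_b$ and $1-\ell_b+\ell_a$ are nonnegative and sum to 2, so
$$
\frac1{c_\star}\sum_aD_a\le2\sum_{a<b}q_aq_b\max\{\omega_a,\omega_b\}.\tag{7}
$$
The weight $\omega_a$ is nondecreasing in $q_a$, and $\omega_aq_a(1-q_a)=G_a(1-G_a)$. If $q_a\le1/2$, then $1-q_a+\beta q_a\ge(1+\beta)/2\ge\sqrt\beta$, so $\omega_a\le1$.

If all $q_a\le1/2$, the right side of (7) is at most $1-\sum_aq_a^2\le1-1/K=1/c_\star$.

Otherwise, say $q_1>1/2$. The pairs containing arm 1 contribute $2G_1(1-G_1)\le1/2$. The other pairs contribute at most
$$
(1-q_1)^2\Big(1-\frac1{K-1}\Big)\le\frac{K-2}{4(K-1)}\le\frac{K-2}{2K}.
$$
The total is again at most $1-1/K$. ∎

**Lemma A.4.2.** *Let $\ell:[0,1]\to[0,1]^K$ be piecewise constant and $z(\tau)=\int_0^\tau\ell$. Then*
$$\int_0^1F\big(z(\tau),1-\tau;\ell(\tau)\big)\,d\tau=\sigma(-c_\star z(1)).$$

*Proof.* We have
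$$\ln\frac{G_a}{1-G_a}=-c_\star(h+z_a)-\ln\sum_{b\ne a}e^{-c_\star z_b}.$$
Along the path, the derivative of this expression is $\frac{c_\star}{1-q_a}\sum_{b\ne a}q_b(1-\ell_a+\ell_b)$. Multiplying by $G_a(1-G_a)$ shows that $dG_a/d\tau=D_a$.

Hence $\int_0^1D_a=\sigma_a(-c_\star z(1))-G^0$, where $G^0=G_a(0,1)$ is the same for all arms. It follows that $\int_0^1\frac1K(1-\sum_bD_b)=G^0$. Adding the two integrals proves the claim. ∎

The next lemma also covers the maps of Section 4.

**Lemma A.4.3.** *For all vector arguments in $[0,1]^K$ and $h,h'\in[0,1]$,*
$$
\|F(z,h;\ell)-F(z',h';\ell)\|_1\le C\big(\|z-z'\|_1/K+|h-h'|\big)
$$
*with an absolute constant $C$. For smooth $f$, with $C$ depending only on $f$,*
$$
\|J(x;m)-J(x';m)\|_1+|U(x;m)-U(x';m)|\le C\|x-x'\|_1/K .
$$

*Proof.* Call a family $(u_a)_{a\le K}$ of functions of $(x,h)$ *regular* if $u_a$, $\partial u_a/\partial x_a$ and $\partial u_a/\partial h$ are $O(1)$, and $\partial u_a/\partial x_b=O(1/K)$ for $b\ne a$. Regularity is preserved by sums, products, and reciprocals of families bounded away from zero. It is also preserved by replacing every $u_a$ with $\frac1K\sum_bu_b$. Summing partial derivatives shows that a regular family satisfies
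$$\|u(x,h)-u(x',h')\|_1\le C\big(\|x-x'\|_1+K|h-h'|\big).$$

With $z$ in the role of $x$, these rules show in turn that $Kq_a$, $\omega_a$,
$$KD_a=c_\star\omega_a(Kq_a)(1-\ell_a+q\cdot\ell-q_a)$$
and $KF_a$ are regular. For $\omega_a$ we use $1-q_a+\beta q_a\ge\beta\ge e^{-2}$.

For smooth $f$, the same rules apply to $K\Pi_a$, to $KJ_a$ by (1), and to $K[J_ax_a+\Pi_a(m_a-x_a)]$, whose average is $U$. ∎

*Proof of the theorem.*

**Step 1: the maps $J_t$ are schedules.** They are affine and satisfy (S1). Condition 3.1.1 gives $d_t\in[0,1]^K$. So for $m\in[0,1]^K$, the vector $\ell=d_t\odot(\mathbf 1-m)$ lies in $[0,1]^K$ and satisfies $1-\ell_a\ge m_a$. Since $1<c_\star\le2$, we have $Kq_a,\omega_a\in[e^{-2},e^2]$ and $1-q_a\ge e^{-2}/2$. By Lemma A.4.1,
$$
F_a\ge D_a\ge\omega_aq_a(1-q_a)(1-\ell_a)\ge\frac{e^{-6}m_a}{2K}.
$$
Also, $\sum_a|\partial D_a/\partial\ell_b|\le2c_\star e^2q_b\le4e^4/K$, and the corresponding sum for $F$ is at most twice as large. This proves (S2) and (S3). By Theorem 3.2.1, Lemma A.3.1 applies with $M=2\kappa+4$.

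**Step 2: the schedules add up to a softmax.** Let $\ell_t=d_t\odot(\mathbf 1-\mu_t)$ and $z_t=\frac1T\sum_{s\le t}\ell_s\in[0,1]^K$. Note that $\hat y_T=\frac1T\sum_t\hat r_t$. Lemma A.3.1(b) gives, for all $t\le T$,
$$
\tfrac1K\mathbb E\|\hat z_t-z_t\|_1\le C\delta,\qquad\tfrac1K\mathbb E\|\hat y_T-\bar\mu_T\|_1\le C\delta.\tag{8}
$$
Apply Lemma A.4.2 to the path with $\ell(\tau)=\ell_t$ on $(\frac{t-1}T,\frac tT]$. Clipping does not increase the distance to $z_{t-1}$. So by Lemma A.4.3, the integrand on this interval is within $C(\|\hat z_{t-1}-z_{t-1}\|_1/K+1/T)$ of $J_t(\mu_t)$ in $\ell^1$. Together with (8) and Lemma A.3.1(c), this yields
$$
\mathbb E\|N_T-T\sigma(-c_\star z_T)\|_1\le C\sqrt{KT}.\tag{9}
$$

**Step 3: this softmax is close to $\pi^\star$.** Let $\varphi(y)=\frac1\delta\int_y^{y+\delta}g$. Then $|\varphi-g|\le c_\star\delta$, the derivative $\varphi'$ is $(c_\star/\delta)$-Lipschitz, and $\varphi'(\hat y_{t-1,a})=c_\star d_{t,a}$. Summing Taylor's formula over the rounds gives
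$$
\big|\varphi(\hat y_{T,a})-\varphi(1)+c_\star\hat z_{T,a}\big|\le\frac{c_\star}{2\delta T^2}\sum_t(1-\hat r_{t,a})^2 .
$$
By Lemma A.3.1(a), the expected average of the right side over $a$ is at most $CK/(\delta T)=C\delta$. Using (8) and the Lipschitz property of $g$, we obtain
$$
\tfrac1K\,\mathbb E\big\|g(\bar\mu_T)-\big(\varphi(1)\mathbf 1-c_\star z_T\big)\big\|_1\le C\delta,
$$
where $g$ acts coordinatewise.

Both vectors lie in the convex set $\{v:\max_av_a-\min_av_a\le2\}$. On this set, each column of the Jacobian of $\sigma$ has $\ell^1$ norm at most $2e^2/K$. The images of the two vectors under $\sigma$ are $\pi^\star$ and $\sigma(-c_\star z_T)$. Hence $T\,\mathbb E\|\pi^\star-\sigma(-c_\star z_T)\|_1\le CT\delta=C\sqrt{KT}$. Adding (9) finishes the proof. ∎

### A.5 Proof of Theorem 3.4.1

Write $\rho=\rho(1/K)$. The lower bound is Theorem 3.1.2 with $k=1$. For the upper bound, extend $f$ to $\mathbb R$ by its endpoint values and define
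$$
G^f_a(x,h)=\frac{f(x_a)}{f(x_a)+\sum_{b\ne a}f(x_b+h)}.
$$
For $x\in[0,1-h]^K$, put $q=\Pi(x+h\mathbf 1)$ and $\beta=\min_{0\le u\le1-h}f(u)/f(u+h)\le1$. Jensen's inequality and the definition of $\rho$ give
$$
\sum_aG_a^f(x,h)\ge\sum_a\frac{\beta q_a}{1-q_a+\beta q_a}\ge\frac{K\beta}{K-1+\beta}\ge1-h-\rho.\tag{10}
$$
Let $X_{t,a}=G^f_a\big(\frac1T\sum_{s<t}\mu_s,\,1-\frac{t-1}T\big)$. Since $f$ is nondecreasing, $X_{t,a}\le\pi^\star_a$. Define $\hat X_{t,a}$ in the same way with $\hat r_s$ in place of $\mu_s$.

In round $t$, choose an arm $b_t$ minimizing $n_{t-1,a}-T\hat X_{t,a}$, where $n_{t,a}$ counts the rounds $s\le t$ with $b_s=a$. Play $\pi_t=(1-\epsilon)e_{b_t}+\epsilon\mathbf 1/K$ with $\epsilon=T^{-1/3}$. By (4) and Doob's inequality,
$$
\mathbb E\max_t\Big|\sum_{s\le t}(\hat r_{s,a}-\mu_{s,a})\Big|^2\le4HKT/\epsilon=o(T^2).
$$
As $G^f$ is bounded and uniformly continuous, $\eta=\max_{t,a}|\hat X_{t,a}-X_{t,a}|$ satisfies $\mathbb E\eta\to0$ uniformly over instances.

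The minimum defining $b_t$ is at most the average over arms, which is at most $\rho T/K+\eta T$ by (10). Applying this in the last round with $b_t=a$ gives
$$
N_{T,a}\le n_{T,a}+\epsilon T\le T\pi_a^\star+\rho T/K+2\eta T+1+\epsilon T .
$$
The bound is trivial if there is no such round. This proves the first claim. For $K=2$, $\mathrm{AR}_T$ is twice the largest over-exposure. ∎

### A.6 Proof of Theorem 4.1.2

For $x,m\in[0,1]^K$ and $h\in(0,1)$, the *two-phase instance* has deterministic rewards $x$ in the first $n=\lfloor(1-h)T\rfloor$ rounds and $m$ afterwards. Its final average tends to $y=x+h(m-x)$ as $T\to\infty$. The law of $N_n$ is the same as on the stochastic instance with constant rewards $x$.

If the theorem fails, there are algorithms along a sequence $T\to\infty$ that have property 1 or property 2 with $\varepsilon\to0$. Either property gives $\mathbb EN_n/T\to(1-h)\Pi(x)$ and $\mathbb EN_T/T\to\Pi(y)$. Since $N_T\ge N_n$ coordinatewise,
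$$
\Pi(x+h(m-x))\ge(1-h)\Pi(x).\tag{11}
$$
Subtract the right side, divide by $h$, and let $h\to0$. This gives $J(x;m)\ge0$ for all $x$ and $m$, a contradiction. ∎

### A.7 Proof of Theorem 4.1.3

**Lemma A.7.1.** *For $f(x)\propto e^{cx}$ with $c>0$, Condition 4.1.1 holds if and only if $c\le c_K$.*

*Proof.* Put $v_b=c(x_a-x_b)\in[-c,c]$. After division by $\Pi_a(x)$, inequality (2) becomes
$$\sum_{b\ne a}e^{-v_b}(c+v_b-1)\le1.$$
Every common value $v_b=v\in[-c,c]$ is attained by some $x$. The function $e^{-v}(c+v-1)$ is maximized on $[-c,c]$ at $v=\min\{c,2-c\}$, where it equals $\psi(c)$. So the condition is $(K-1)\psi(c)\le1$. The claim follows because $\psi$ is continuous and strictly increasing. ∎

*Proof of the theorem.* Suppose that along a sequence $T\to\infty$ there are algorithms with $\mathbb E[\mathrm{AR}_T]\le o(T)$ and $\mathbb E[\mathrm{RR}_T]\le o(T)$, uniformly over instances. We show that $f$ has the stated form. By Theorem 3.1.2, $g$ is Lipschitz.

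Fix $x\in(0,1)^K$ and $h\in(0,1)$, and consider the two-phase instances. Pass to a subsequence on which $\mathbb EN_n/n$ converges to some $p$. The subsequence and $p$ do not depend on $m$. Fairness gives $\mathbb EN_T/T\to\Pi(y)$. Hence
$$
\frac{\mathbb E[\mathrm{RR}_T]}T\to\Pi(y)\cdot y-(1-h)\,p\cdot x-\big(\Pi(y)-(1-h)p\big)\cdot m=(1-h)\big(p-\Pi(y)\big)\cdot(m-x).
$$
This limit must be nonpositive, so
$$
\big(\Pi(x+h(m-x))-p\big)\cdot(m-x)\ge0\qquad\text{for all }m\in[0,1]^K.\tag{12}
$$
As in the argument of Minty (1962), take $m=x\pm\eta e_a$, divide by $\eta$, and let $\eta\downarrow0$. This gives $p=\Pi(x)$. Consequently (11) holds, and (12) holds with $p=\Pi(x)$, for every interior $x$ and all $m$ and $h$.

Now let $g$ be differentiable at every coordinate of $x$. Dividing (12) by $h$ and letting $h\to0$ shows that, for all $v\in\mathbb R^K$,
$$
0\le v\cdot\nabla\Pi(x)v=\sum_a\Pi_a(x)\,g'(x_a)\,v_a\big(v_a-\Pi(x)\cdot v\big).
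$$
For $v=\mathbf 1+\eta e_1$, the right side is
$$\eta\,\Pi_1(x)\Big(g'(x_1)-\sum_b\Pi_b(x)g'(x_b)\Big)+O(\eta^2).$$
Since $\eta$ can have either sign, the bracket vanishes. Taking $x_2=\dots=x_K$ gives $g'(x_1)=g'(x_2)$.

Thus the Lipschitz function $g$ has the same derivative almost everywhere, and $f(x)=f(0)e^{cx}$ with $c>0$. Finally, (11) gives Condition 4.1.1 for interior $x$, and by continuity for all $x$. Lemma A.7.1 yields $c\le c_K$. ∎

### A.8 Proof of Theorems 4.2.1 and 4.2.2

Each $J(x;\cdot)$ is a schedule with constants depending only on $f$. Indeed, (S1) is immediate from (1). The coefficient of $m_a$ in $J_a$ is $g'(x_a)\Pi_a(1-\Pi_a)$, which lies between two positive multiples of $1/K$. Since $J_a\ge0$ when $m_a=0$, this gives (S2). Column $a$ of $\nabla\Pi$ has $\ell^1$ norm equal to twice that coefficient, which gives (S3).

It also follows that $|U(x;0)|\le1$ and that each coefficient of $m$ in $U(x;m)$ is $O(1/K)$. By (4),
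$$
\mathbb E_t(R_t-R_{t-1})^2\le C(1+W_t).\tag{13}
$$

**Lemma A.8.1.** *For a suitable $\kappa$ depending only on $f$ and $H$, every round in which $\pi_t$ solves (3) satisfies $\mathbb E_tV_t-V_{t-1}\le C-W_t$.*

*Proof.* Abbreviate $p=\pi_t$, $\nu=\nu_t$, $q=\Pi(\nu)$ and $j=J(\nu;\mu_t)$. The inequality $\max\{u+v,0\}^2\le(\max\{u,0\}+v)^2$, together with (5) and (13), gives
$$
\mathbb E_tV_t-V_{t-1}\le2\Big[Q_{t-1}\cdot(j-p)+w_t\big(U(\nu;\mu_t)-p\cdot\mu_t\big)\Big]+C_1(1+W_t),\tag{14}
$$
where $C_1$ does not depend on $\kappa$. By the definition of $U$,
$$
U(\nu;\mu_t)-p\cdot\mu_t=(j-p)\cdot\nu+(q-p)\cdot(\mu_t-\nu).
$$
If $w_t>0$, then $f$ is exponential. In that case (1) shows that $\mu_{t,a}-\nu_a-j_a/(cq_a)$ does not depend on $a$. Therefore
$$
(q-p)\cdot(\mu_t-\nu)=\frac1c\Big(1-\sum_a\frac{p_aj_a}{q_a}\Big)\le-\sum_a\frac{p_a}{cq_a}(j_a-p_a),
$$
where the inequality uses $\sum_ap_a^2/q_a\ge1$. So the bracket in (14) is at most
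$$
\sum_a\Big[Q_{t-1,a}+w_t\Big(\nu_a-\frac{p_a}{cq_a}\Big)\Big](j_a-p_a)=\sum_a\Big(\lambda_t-\frac\kappa{Kp_a}\Big)(j_a-p_a)\le\kappa-\kappa\theta W_t,
$$
by (3) and (6). The same bound holds when $w_t=0$. Take $\kappa=(C_1+1)/(2\theta)$. ∎

**Lemma A.8.2.** *Suppose an algorithm uses positive policies and updates $\nu_t,Q_t,R_t$ as in Algorithm 3. Suppose also that $\mathbb EV_t+\mathbb E\sum_{s\le t}W_s\le Mt$ for all $t\le T$, where $M\ge1$. Then $\mathbb E[\mathrm{AR}_t]\le C\sqrt{MKt}$ for all $t\le T$. For exponential $f$, the same bound holds for $\mathbb E[\mathrm{RR}_t]$.*

*Proof.* For $\tau\in(s-1,s]$, let
$$x(\tau)=\frac1\tau\Big(\sum_{i<s}\mu_i+(\tau-s+1)\mu_s\Big).$$
On this interval $x'(\tau)=(\mu_s-x(\tau))/\tau$, and hence
$$
\frac d{d\tau}\big[\tau\,\Pi(x(\tau))\big]=J(x(\tau);\mu_s),\qquad\frac d{d\tau}\big[\tau\,\Pi(x(\tau))\cdot x(\tau)\big]=U(x(\tau);\mu_s).
$$
Let $\eta_s$ be the supremum of $\|x(\tau)-\nu_s\|_1/K$ over the interval. Then $\eta_1\le1$. For $s\ge2$ we have $\|x(\tau)-\bar\mu_{s-1}\|_\infty\le1/s$, so Lemma A.3.1(b) gives $\mathbb E\eta_s\le1/s+\sqrt{HMK/(s-1)}$. Thus $\sum_{s\le t}\mathbb E\eta_s\le C\sqrt{MKt}$.

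Integrating the two derivatives and applying Lemma A.4.3 gives
$$
\Big\|t\,\Pi(\bar\mu_t)-\sum_{s\le t}J(\nu_s;\mu_s)\Big\|_1+\Big|t\,\Pi(\bar\mu_t)\cdot\bar\mu_t-\sum_{s\le t}U(\nu_s;\mu_s)\Big|\le C\sum_{s\le t}\eta_s .
$$
The fairness bound now follows from Lemma A.3.1(c). For exponential $f$, the reward bound follows from
$$
\mathbb E\sum_{s\le t}\big(U(\nu_s;\mu_s)-\pi_s\cdot\mu_s\big)=\mathbb ER_t\le\sqrt{K\,\mathbb EV_t}\le\sqrt{MKt}.\qquad∎
$$

*Proof of the theorems.* Summing Lemma A.8.1 over the rounds verifies the hypothesis of Lemma A.8.2 with a constant $M$. In the setting of Theorem 4.2.2, Condition 4.1.1 holds by Lemma A.7.1. ∎

### A.9 Proof of Theorem 4.3.1

**Parts 1 and 2.** Let $\tau$ be the first $s$ with $V_s>\Gamma s\ln T$, or $\infty$ if there is none. In rounds $s\le\tau$ we have $\pi_s(a)\ge f(0)/(Kf(1))$. In these rounds, therefore, $W_s\le C$, $\hat r_{s,a}\le CK$, and the increments of $(Q_s,R_s)$ have Euclidean norm at most $C$. It follows that $V_{\min\{t,\tau\}}\le2\Gamma t\ln T+C$.

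The event $s>\tau$ is determined before round $s$, and Lemma A.8.1 applies on it. Summing over the rounds gives $\mathbb EV_t+\mathbb E\sum_{s\le t}W_s\le Ct\ln T$. Lemma A.8.2 with $M=C\ln T$ proves both parts.

**Part 3.** We use two inequalities for a martingale $Y_t$ with $Y_0=0$ and increments of norm at most $b$. Each holds with probability at least $1-2e^{-u}$.

- If $Y_t$ is real and its increments have conditional variance at most $v$, then $|Y_t|\le\sqrt{2tvu}+2bu/3$ (Freedman, 1975).
- If $Y_t$ takes values in a Euclidean space, then $\|Y_t\|_2\le b\sqrt{2tu}$ (Pinelis, 1994, Theorem 3.5).

Let $\mu_t\equiv\mu$, and consider the process that never switches. Take $u=5\ln T$. Apply the first inequality to $\sum_{s\le t}(\hat r_{s,a}-\mu_a)$, with $b,v\le CK$. Apply the second to the martingale part of $(Q_t,R_t)$, with $b\le C$. Since $K\le T$, all these bounds hold simultaneously, for all $a$ and $t\le T$, with probability at least $1-1/T$.

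On this event, using also $\|\nu_s-\mu\|_\infty\le1$,
$$
\|\nu_s-\mu\|_\infty\le C\sqrt{K\ln T/s}\qquad\text{for all }s\le T.\tag{15}
$$
The conditional mean of $Q_s-Q_{s-1}$ is $\nabla\Pi(\nu_s)(\mu-\nu_s)$, whose coordinates are at most $C\|\nu_s-\mu\|_\infty/K$ in absolute value. For exponential $f$, the conditional mean of $R_s-R_{s-1}$ is the inner product of this vector with $\nu_s$. Summing with (15) and adding the martingale parts gives
$$
\|Q_t\|_2\le C\sqrt{t\ln T},\qquad|R_t|\le C\sqrt{Kt\ln T}.
$$
These constants do not involve $\Gamma$. For large enough $\Gamma$, we thus have $V_t\le\Gamma t\ln T$ for all $t\le T$, so on this event FairX-Switch coincides with the process that never switches. By (15),
$$
\mathrm{FR}_T=\sum_t\|\Pi(\nu_t)-\Pi(\mu)\|_1\le C\sum_t\|\nu_t-\mu\|_\infty\le C\sqrt{KT\ln T}.
$$
Since $\mathrm{FR}_T\le2T$ always, the complementary event adds at most 2 to the expectation. ∎
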